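# A TOPOLOGICAL THRESHOLD FOR ONE-ROUND MANIFOLD INFERENCE FROM REWEIGHTED SUMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far the common anchor of one-round manifold inference can be compressed when reports are summed. A coordinator broadcasts one of $c$ symbols. Each of $m$ workers, holding $n$ observations, replies with $q$ real numbers, and the coordinator receives their sum under slightly perturbed random weights. Reports may be arbitrary measurable functions of the data, but there is no shared random seed. We consider regular, globally identified M-estimation models on a compact manifold that contain a smooth exponential family reaching every target. With $\rho$-Hölder Hessians and $m=o(n^\rho)$, centralized first-order inference is attainable uniformly over the model if and only if the manifold is covered by $c$ open sets that immerse in $\mathbb R^q$. Below this threshold the root-$mn$ rate fails. For the leading principal direction in $\mathbb R^D$, with $D-1$ a power of two and $q\le 2D-4$, the threshold is $c(q-D+2)\ge D$. Below it, the worst-case error improves on that of one machine by no power of $m$.

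## 1 INTRODUCTION

Two workers can estimate the same principal direction perfectly and report unit vectors that add to zero. Before reports about a manifold parameter can be pooled, the workers need a convention for writing them down. They can receive a chart from the coordinator, or they can use a redundant representation that is valid everywhere. The first choice costs a broadcast and the second lengthens every report. We find the exact trade-off between these costs.

Regular Euclidean problems have no such trade-off. Averaging local estimates needs no broadcast, uses one scalar per parameter, and matches centralized accuracy when the number of machines is moderate (Zhang et al., 2013b). Known communication lower bounds arise from a shortage of bits (Zhang et al., 2013a; Salehkaleybar et al., 2021). They concern Euclidean parameters and do not measure the cost of agreeing on coordinates.

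On manifolds, Anonymous (2027) broadcasts an independent initial estimate, the *anchor*, and pools scores, Hessians and score second moments in its chart. With $\rho$-Hölder Hessians and an initial sample of size $n$, this gives centralized first-order inference for $m=o(n^\rho)$. The coordinator needs only sums, as secure aggregation requires (Bonawitz et al., 2017). For principal component analysis (PCA), Garber et al. (2017) show that averaging eigenvectors with random signs gains nothing from additional machines, and they repair this with a reference vector. Charisopoulos et al. (2021) align subspaces to a reference, while Fan et al. (2019) average projection matrices. These results analyze particular representations. They leave open what an arbitrary report can achieve with a short broadcast.

Topology is known to obstruct continuous aggregation rules (Chichilnisky, 1980) and continuous encodings of rotations (Zhou et al., 2019). It also forces algorithms to branch (Smale, 1987; Farber et al., 2003) and limits replicable learning (Chase et al., 2023). The difficulty here is that a report need not be continuous or have any moments, and the coordinator may use any feature of the sum. We show that the reweighted sum nevertheless behaves locally like a location family whose location is a smooth map from the manifold to $\mathbb R^q$. Singularities and coincidences of that map become statistical lower bounds.

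The resulting threshold is the immersion covering number studied by Berstein (1968) and Hopkins (1989). That invariant and the topological tools used to evaluate it are classical. Our contribution is the location approximation and the equivalence it yields between a covering problem and an inference problem. Under our regularity conditions, $\lceil\log_2(d+1)\rceil$ broadcast bits and $d$ scalars per worker suffice on every compact $d$-manifold. In the reweighted-sum model, the $d+1$ symbols cannot be reduced for a principal direction with $d$ even.

Section 2 defines the protocols, and Section 3 states the threshold and the lower bounds. Section 4 evaluates the threshold for directions, rotations and subspaces. The appendices contain the proofs.

## 2 METHODOLOGY

### 2.1 Target and communication model

Let $\mathcal M$ be a compact connected smooth Riemannian manifold without boundary, of dimension $d\ge1$. For a loss $\ell$ and a law $P$, the target $\theta_\star=\theta_\star(P)$ minimizes the finite objective $F(\theta)=\mathbb E\,\ell(\theta;Z)$. The coordinator holds $\mathcal D_0$ and worker $j$ holds $\mathcal D_j$, $1\le j\le m$. Each block has $n$ observations, all independent with law $P$. Put $N=mn$, and let $\widehat\theta_N$ minimize the pooled worker loss.

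A *$(c,q)$-protocol* has three stages.

1. The coordinator uses $\mathcal D_0$ to choose a symbol $I\in\{1,\dots,c\}$ and broadcasts it.
2. Worker $j$ uses $I$ and $\mathcal D_j$ to form a report $Y_j\in\mathbb R^q$.
3. The coordinator computes an estimate $\widetilde\theta$ from $\mathcal D_0$, $I$ and

$$W=\sum_{j=1}^m(1+\sigma\xi_j)\,U_j,\qquad U_j=(1,Y_j)\in\mathbb R^{q+1}. \tag{2.1}$$

The $\xi_j$ are unobserved independent standard normal variables, independent of everything else. Thus $W$ contains the total weight and the weighted sum of reports. All rules are measurable. They may differ between workers, use private randomness, and depend on $m$, $n$, $\sigma$ and the model. Any shared randomness must be carried by $I$.

We fix $\mathcal M$, $c$ and $q$, and take limits with

$$m,n\to\infty,\qquad \sigma\to0,\qquad \log(1/\sigma)=o(\log m). \tag{2.2}$$

For example, $\sigma=1/\log m$ is allowed.

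The perturbation gives meaning to a count of real scalars. With $\sigma=0$, a worker could round any number of coordinates and store them as the digits of one integer, in a base larger than every possible digit sum. Reweighting prevents this. It moves a pooled score by only $O_p(\sigma N^{-1/2})$, which is negligible for first-order inference. The Newton procedure of Anonymous (2027) has the same three stages, with exact sums and a continuum of symbols.

### 2.2 Regularity

The first assumption is used for attainability and the second for the lower bounds.

**Assumption 2.1** (Regular model). There are constants $\lambda>0$, $\rho\in(0,1]$ and $r_0>0$, with $r_0$ below the injectivity radius, such that each $P$ in the model $\mathcal P$ has an envelope $G$ with the following properties.

(i) $F(\theta)-F(\theta_\star)\ge\lambda\operatorname{dist}^2(\theta,\theta_\star)$ on $\mathcal M$, and $\ell(\cdot;Z)$ is almost surely $G(Z)$-Lipschitz.

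(ii) In normal coordinates at $\theta_\star$, $\ell(\cdot;Z)$ is almost surely twice continuously differentiable on the ball of radius $r_0$. There its Hessian is bounded by $G(Z)$ and is $\rho$-Hölder with constant $G(Z)$.

(iii) $G^2$ is uniformly integrable over $\mathcal P$, and the score covariance at the target satisfies $Q_\star\succeq\lambda\mathrm I_d$.

Compared with the local conditions of Anonymous (2027), we add global identification and Lipschitz continuity, a second moment for the Hölder envelope, and uniform constants. Condition (i) implies that the population Hessian satisfies $A_\star\succeq2\lambda\mathrm I_d$.

**Assumption 2.2** (Every target occurs). The model contains laws $P_\theta$, $\theta\in\mathcal M$, with $\theta_\star(P_\theta)=\theta$ and densities

$$\exp\{\eta(\theta)^{\mathsf T}T(z)-\Lambda(\eta(\theta))\}$$

with respect to one measure. The map $\eta$ is smooth and takes values in the interior of the finite-dimensional natural parameter space.

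Two examples satisfy both assumptions with $\rho=1$.

**Extrinsic means.** Fix a smooth embedding $e:\mathcal M\to\mathbb R^D$. Let $Z\sim N(e(\theta_\star),\mathrm I_D)$ and $\ell(\theta;z)=\|z-e(\theta)\|^2/2$. The excess loss is $\|e(\theta)-e(\theta_\star)\|^2/2$, and $G=C(1+\|Z\|)$ is an envelope. This example exists on every $\mathcal M$ and includes mean directions and rotations.

**Principal subspaces.** On the Grassmannian $\mathrm{Gr}(D,k)$, let $\Pi_\theta$ be the orthogonal projection onto $\theta$. Take $Z\sim N(0,\mathrm I_D+\Pi_{\theta_\star})$ and $\ell(\theta;z)=-\|\Pi_\theta z\|^2/2$. The excess loss is $\|\Pi_\theta-\Pi_{\theta_\star}\|_F^2/4$, and $G=C\|Z\|^2$ is an envelope. Relative to the standard Gaussian law, $T(z)=zz^{\mathsf T}$ and $\eta(\theta)=\Pi_\theta/4$.

### 2.3 A protocol from an immersion cover

An *immersion* is a smooth map with everywhere injective derivative. It may have self-intersections. Define

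$$c_\star(q)=\min\{c:\ \mathcal M=O_1\cup\dots\cup O_c,\ \text{each }O_i\text{ is open and immerses in }\mathbb R^q\}. \tag{2.3}$$

For $q<d$, $c_\star(q)=\infty$.

Take such a cover, with immersions $\iota_i$, and compact sets $K_i\subset O_i$ whose interiors cover $\mathcal M$. For a sufficiently small fixed $r>0$, every closed ball of radius $3r$ lies in some $K_i$. By compactness, we may also require each $\iota_i$ to be bi-Lipschitz, with uniform constants, on every such ball in $K_i$.

Let $\widehat\theta_j$ minimize the empirical loss of $\mathcal D_j$. The coordinator broadcasts the first $I$ with $\overline B(\widehat\theta_0,3r)\subset K_I$. Worker $j$ reports $\iota_I(\widehat\theta_j)$, or zero if $\widehat\theta_j\notin O_I$. From $W$ the coordinator forms the weighted mean $\bar Y$ and sets

$$\widetilde\theta\in\operatorname*{arg\,min}_{\theta\in\overline B(\widehat\theta_0,3r)}\|\iota_I(\theta)-\bar Y\|. \tag{2.4}$$

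Its own estimate selects the correct sheet at a self-intersection, so an embedding is unnecessary.

Let $\widehat A$ and $\widehat Q$ be the averages over $\mathcal D_0$ of the Riemannian loss Hessians and gradient outer products at $\widetilde\theta$. With $\widehat\Sigma=\widehat A^{-1}\widehat Q\widehat A^{-1}$, report

$$\mathcal C_{1-\alpha}=\{\exp_{\widetilde\theta}v:\ Nv^{\mathsf T}\widehat\Sigma^{-1}v\le\chi^2_{d,1-\alpha}\}. \tag{2.5}$$

The region is empty if a required derivative or inverse does not exist.

## 3 THEORETICAL RESULTS

### 3.1 The threshold

**Theorem 3.1** (Attainability). *Suppose Assumption 2.1 and (2.2) hold, $m=o(n^\rho)$, and $c\ge c_\star(q)$. Uniformly over $\mathcal P$, the protocol of Section 2.3 satisfies*

$$\sqrt N\operatorname{dist}(\widetilde\theta,\widehat\theta_N)\xrightarrow{p}0,\qquad \mathbb P\{\theta_\star\in\mathcal C_{1-\alpha}\}\to1-\alpha,\qquad \operatorname{diam}\mathcal C_{1-\alpha}=O_p(N^{-1/2}).$$

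The machine-growth condition is that of the common-anchor procedure. The main result is the converse, which applies to every protocol.

**Theorem 3.2** (Necessity). *Suppose Assumption 2.2 and (2.2) hold, $\log m=o(n)$, and $c<c_\star(q)$. For every sequence of $(c,q)$-protocols and every $\gamma>0$,*

$$\inf_{\theta\in\mathcal M}\mathbb P_\theta\{\operatorname{dist}(\widetilde\theta,\theta)\le n^{-1/2}m^{-1/4-\gamma}\}\longrightarrow0. \tag{3.1}$$

For $\gamma<1/4$, the radius in (3.1) exceeds $N^{-1/2}$ by a power of $m$. The theorem also applies to a point selected from a confidence region. A region with uniform limiting coverage $1-\alpha$ must therefore, at some target, have diameter above this radius with probability at least $1-\alpha-o(1)$.

**Corollary 3.3.** *Under Assumptions 2.1 and 2.2, (2.2) and $m=o(n^\rho)$, the following are equivalent.*

(a) *Some sequence of $(c,q)$-protocols is root-$N$ consistent uniformly over $\mathcal P$.*

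(b) *Some sequence of $(c,q)$-protocols has all the properties in Theorem 3.1.*

(c) $c\ge c_\star(q)$.

In particular, the shortest adequate report without a broadcast has length equal to the immersion dimension of $\mathcal M$. Within the stated assumptions, the threshold depends on neither the loss nor the metric.

### 3.2 The sum as a location family

For $h\in T_\theta\mathcal M$, write $\theta_h=\exp_\theta(h/\sqrt n)$. Fix a broadcast symbol. Let $\mathcal L_\theta$ denote a law computed with worker data from $P_\theta$, and let $\mathrm{TV}$ be total variation distance.

**Proposition 3.4** (Location approximation). *Suppose Assumption 2.2 holds, $m\to\infty$, $\log m=o(n)$ and $0<\sigma\le1$. Let $t=t_m>0$ satisfy*

$$t\sqrt{\log m}+m^{-1}=o(\sigma^2).$$

*Fix $\varepsilon\in(0,1)$. For all large $m$ and any reporting rules, there is a smooth map $\mu:\mathcal M\to\{m\}\times\mathbb R^q$ such that, for every $\theta$ and $\|h\|\le t$,*

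$$\mathrm{TV}\{\mathcal L_{\theta_h}(W),\ \mathcal L_\theta(W+a)\}\le\varepsilon \tag{3.2}$$

*with $a=\mu(\theta_h)-\mu(\theta)$. If also $\sqrt m\,t^2=o(\sigma)$, then (3.2) holds with $a=n^{-1/2}D\mu(\theta)h$ as well.*

The expected sum cannot serve as $\mu$: it may not exist, or it may be governed by reports too rare to occur. We truncate reports at ellipsoids adapted to their laws and join the truncated means by a partition of unity.

Where $D\mu$ has a kernel, the sum carries almost no information along it. If $c<c_\star(q)$, there is one point at which this happens for every symbol.

### 3.3 When the workers add almost nothing

Two targets with the same value of $\mu$ remain hard to distinguish at much greater distances. Characteristic classes can force such pairs. Let $\bar w_j\in H^j(\mathcal M;\mathbb Z/2)$ be the dual Stiefel–Whitney classes, defined by $\sum_{j\ge0}\bar w_j=w(T\mathcal M)^{-1}$.

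**Theorem 3.5** (Loss of the pooling gain). *Suppose Assumption 2.2 and (2.2) hold and $\log m=o(n)$. Assume that $c=1$ and $q=d$, or that*

$$\bar w_{j_1}\cdots\bar w_{j_c}\ne0\quad\text{for some nonnegative } j_1,\dots,j_c>q-d. \tag{3.3}$$

*For every sequence of $(c,q)$-protocols and every $\gamma>0$,*

$$\liminf\ \sup_{\theta\in\mathcal M}\mathbb P_\theta\{\operatorname{dist}(\widetilde\theta,\theta)\ge n^{-1/2}m^{-\gamma}\}\ge\frac1{2c}. \tag{3.4}$$

In a regular model the coordinator alone attains the rate $n^{-1/2}$. Under the conditions of Theorem 3.5, all $m$ workers together improve the uniform rate by no power of $m$.

## 4 DIRECTIONS, ROTATIONS AND PRINCIPAL SUBSPACES

**Proposition 4.1.** *For every $\mathcal M$ and $q\ge d$,*

$$c_\star(q)\le\left\lceil\frac{d+1}{q-d+1}\right\rceil. \tag{4.1}$$

*The values in Table 1 are exact. In every row, each $c<c_\star(q)$ satisfies the topological hypothesis of Theorem 3.5.*

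Table 1: Number of broadcast symbols needed for uniform centralized inference with $q$ summed scalars, under the conditions of Corollary 3.3.

| Parameter | Manifold | Scalars $q$ | $c_\star(q)$ |
|---|---|---|---|
| Direction or rotation | $S^d$ or $\mathrm{SO}(D)$ | $d$ | $2$ |
| | | $\ge d+1$ | $1$ |
| Principal direction | $\mathrm{Gr}(D,1)$, $d=D-1\in\{2,4,8,\dots\}$ | $d,\dots,2d-2$ | $\lceil D/(q-d+1)\rceil$ |
| | | $\ge2d-1$ | $1$ |
| Principal direction | $\mathrm{Gr}(D,1)$, $D=2^\nu D'$, $\nu\le3$, $D'\ge3$ odd | $D-1$ | $D'$ |
| Principal plane | $\mathrm{Gr}(6,2)$ | $8,\dots,11$ | $3$ |

We claim no novelty for these covering calculations; see Berstein (1968) and Hopkins (1989) for projective spaces. Appendix E proves them in the form that Theorem 3.5 requires. In these examples, removing one symbol at the threshold changes centralized efficiency to (3.4).

Anonymous (2027) studies $\mathrm{Gr}(20,3)$ with a broadcast of 60 scalars and Newton reports of 2703 scalars. By (4.1), a six-bit broadcast and 51 scalars suffice asymptotically, with the covariance estimated at the coordinator. That paper's Dry Bean application uses $\mathrm{Gr}(6,2)$. On this manifold three symbols suffice with eight scalars, whereas two symbols fail even with eleven.

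**An explicit report for a principal direction.** A variant of the polynomial embedding of Hopf (1940) attains (4.1) on $\mathrm{Gr}(D,1)$. Suppose $j=q-d+1\le D$, and cover the coordinates by $\lceil D/j\rceil$ blocks of size $j$. Each symbol names a block, and its open set consists of the directions that do not vanish on that block. List the block first and encode a vector as a polynomial $u(s)=x(s)+s^jy(s)$, with $\deg x<j$ and $x\ne0$.

The product $xu$ has $q+1$ coefficients and is unchanged when $u$ changes sign. Its derivative is $\dot x(2x+s^jy)+s^jx\dot y$. If $\dot x\ne0$, the first term vanishes to lower order at $s=0$ than the second. The derivative is therefore injective. By homogeneity, normalizing $xu$ immerses the open set in $S^q$. The constant coefficient is nonnegative, so stereographic projection gives a report in $\mathbb R^q$.

## 5 CONCLUDING REMARKS

When workers can locate the target themselves, the anchor is needed only to make their reports compatible. For reweighted sums, $c_\star(q)$ measures exactly how much coordination this takes.

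The lower bounds concern uniform validity. The unfavorable target may depend on the protocol and the sample sizes, so they do not exclude convergence at each fixed target. They also do not apply when the coordinator reads individual reports or a shared seed is free. The attainability result is asymptotic and makes no finite-sample comparison with the common-anchor procedure. We have not determined the optimal rate when $c<c_\star(q)$ and Theorem 3.5 does not apply.

## REFERENCES

Anonymous (2027). Distributed inference for manifold M-estimators. Under review at ICLR 2027.

Berstein, I. (1968). On imbedding numbers of differentiable manifolds. *Topology*, **7**, 95–109.

Bonawitz, K., et al. (2017). Practical secure aggregation for privacy-preserving machine learning. In *ACM Conference on Computer and Communications Security*.

Charisopoulos, V., Benson, A. R., and Damle, A. (2021). Communication-efficient distributed eigenspace estimation. *SIAM Journal on Mathematics of Data Science*, **3**, 1067–1092.

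Chase, Z., Moran, S., and Yehudayoff, A. (2023). Stability and replicability in learning. In *IEEE Symposium on Foundations of Computer Science*.

Chichilnisky, G. (1980). Social choice and the topology of spaces of preferences. *Advances in Mathematics*, **37**, 165–176.

Fan, J., Wang, D., Wang, K., and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. *The Annals of Statistics*, **47**, 3009–3031.

Farber, M., Tabachnikov, S., and Yuzvinsky, S. (2003). Topological robotics: motion planning in projective spaces. *International Mathematics Research Notices*, **2003**, 1853–1870.

Garber, D., Shamir, O., and Srebro, N. (2017). Communication-efficient algorithms for distributed stochastic principal component analysis. In *International Conference on Machine Learning*.

Haefliger, A. and Hirsch, M. W. (1962). Immersions in the stable range. *Annals of Mathematics*, **75**, 231–241.

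Hirsch, M. W. (1959). Immersions of manifolds. *Transactions of the American Mathematical Society*, **93**, 242–276.

Hirsch, M. W. (1961). On imbedding differentiable manifolds in Euclidean space. *Annals of Mathematics*, **73**, 566–571.

Hopf, H. (1940). Systeme symmetrischer Bilinearformen und euklidische Modelle der projektiven Räume. *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich*, **85**, 165–177.

Hopf, H. (1944). Eine Verallgemeinerung bekannter Abbildungs- und Überdeckungssätze. *Portugaliae Mathematica*, **4**, 129–139.

Hopkins, M. J. (1989). Minimal atlases of real projective spaces. In *Algebraic Topology (Arcata, 1986)*, Lecture Notes in Mathematics 1370. Springer.

Milnor, J. W. and Stasheff, J. D. (1974). *Characteristic Classes*. Princeton University Press.

Salehkaleybar, S., Sharifnassab, A., and Golestani, S. J. (2021). One-shot federated learning: theoretical limits and algorithms to achieve them. *Journal of Machine Learning Research*, **22**.

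Smale, S. (1987). On the topology of algorithms, I. *Journal of Complexity*, **3**, 81–89.

Whitney, H. (1944). The singularities of a smooth $n$-manifold in $(2n-1)$-space. *Annals of Mathematics*, **45**, 247–293.

Zhang, Y., Duchi, J. C., Jordan, M. I., and Wainwright, M. J. (2013a). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. In *Advances in Neural Information Processing Systems 26*.

Zhang, Y., Duchi, J. C., and Wainwright, M. J. (2013b). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, **14**, 3321–3363.

Zhou, Y., Barnes, C., Lu, J., Yang, J., and Li, H. (2019). On the continuity of rotation representations in neural networks. In *IEEE Conference on Computer Vision and Pattern Recognition*.

## A SUPPORTING LOCAL RESULTS

### A.1 Likelihood ratios of one block

Put $\kappa=\sqrt{\log m}$. Let $L_h$ be the likelihood ratio of one block under $P_{\theta_h}$ relative to $P_\theta$. Let $S_\theta$ be the gradient of $\log L_h$ at $h=0$.

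**Lemma A.1.** *Suppose Assumption 2.2 holds and $\log m=o(n)$. There is a constant $C_0\ge1$ such that, for all large $m$, each $\theta$ has a block event $\mathcal E_\theta$ with the following properties for all $\|h\|\le1$.*

(a) $\mathbb P_{\theta_h}(\mathcal E_\theta^c)\le m^{-2}$.

(b) *On $\mathcal E_\theta$, $|\log L_h|\le C_0\kappa\|h\|$ and $\|S_\theta\|\le C_0\kappa$.*

(c) *$\mathbb E_\theta\|S_\theta\|^2\le C_0$ and $\mathbb E_\theta(L_h-1-\langle S_\theta,h\rangle)^2\le C_0\|h\|^4$.*

*Proof.* Set $\Xi=n^{-1/2}\sum_{i=1}^n\{T(Z_i)-\mathbb E_\theta T\}$. The function $\Lambda$ is smooth on a neighborhood of the compact set $\eta(\mathcal M)$. Taylor expansion gives, uniformly in $\theta$,

$$\langle S_\theta,h\rangle=\{D\eta(\theta)h\}^{\mathsf T}\Xi,\qquad |\log L_h-\langle S_\theta,h\rangle|\le C\|h\|^2(1+\|\Xi\|).$$

It also gives

$$\mathbb E_{\theta_h}\exp(a^{\mathsf T}\Xi)\le\exp\{C(\|a\|+\|a\|^2)\}\qquad\text{for }\|a\|\le\sqrt n/C.$$

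Take $\mathcal E_\theta=\{\|\Xi\|\le C'\kappa\}$ with $C'$ large. Since $\kappa=o(\sqrt n)$, Chernoff's inequality proves (a), and the first display proves (b). For (c), use

$$|L_h-1-\langle S_\theta,h\rangle|\le C\|h\|^2(1+\|\Xi\|)^2e^{C\|\Xi\|}$$

and the exponential moment bound. □

### A.2 An ellipsoid for arbitrary reports

For a positive-semidefinite matrix $\Gamma$, define

$$\|u\|_\Gamma^2=\inf\{s\ge0:\ uu^{\mathsf T}\preceq s\Gamma\}.$$

This equals $u^{\mathsf T}\Gamma^+u$ on the range of $\Gamma$ and is infinite elsewhere. It decreases as $\Gamma$ increases.

**Lemma A.2.** *Let $\nu_1,\dots,\nu_m$ be measures on $\mathbb R^p$ of mass at most one, and let $\varepsilon\in(0,1)$. There is a deterministic $\Gamma\succeq0$ such that*

$$\sum_j\int\min(1,\|u\|_\Gamma^2)\,d\nu_j(u)\le36p^2/\varepsilon, \tag{A.1}$$

*and such that any independent vectors $U_j$ with laws at least $\nu_j$ satisfy*

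$$\mathbb P\Big\{\Gamma\preceq\sum_jU_jU_j^{\mathsf T}\Big\}\ge1-\varepsilon. \tag{A.2}$$

*Proof.* Randomly replacing a vector by zero can only decrease the sum in (A.2). We may therefore assume that $U_j$ has law $\nu_j$ plus an atom at zero. Write $V=\sum_jU_jU_j^{\mathsf T}$, and let $U_j'$ be independent copies.

*Step 1: a leverage inequality.* Put $V_{-j}=V-U_jU_j^{\mathsf T}$ and $x_j=\|U_j\|_{V_{-j}}^2$. The definition gives $\|U_j\|_V^2=x_j/(1+x_j)$, interpreted as one when $x_j=\infty$. These leverages add to $\operatorname{rank}V\le p$. Moreover, $\|U_j'\|_V^2\le\|U_j'\|_{V_{-j}}^2$, and the right side has the law of $x_j$. Since $\min(1,x)\le2x/(1+x)$,

$$\sum_j\mathbb E\min(1,\|U_j'\|_V^2)\le2p. \tag{A.3}$$

*Step 2: a thinned copy.* Let $R_j$ be independent Bernoulli variables with mean $\pi=\varepsilon/(6p)$, and set $\Gamma=\sum_jR_jU_j'U_j'^{\mathsf T}$. If $\sum_jR_j\min(1,\|U_j'\|_V^2)<1$, then $\Gamma\preceq V$. By (A.3) and Markov's inequality,

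$$\mathbb P(\Gamma\not\preceq V)\le2p\pi=\varepsilon/3.$$

Applying (A.3) to the vectors $R_jU_j'$ gives

$$\sum_j\mathbb E\min(1,\|U_j\|_\Gamma^2)\le2p/\pi=12p^2/\varepsilon.$$

*Step 3: choice of a realization.* Condition the last two quantities on $\Gamma$, which is independent of the $U_j$. Each conditional value exceeds three times its displayed bound with probability at most $1/3$. Some realization of $\Gamma$ therefore satisfies both (A.1) and (A.2). □

## B PROOF OF THE LOCATION APPROXIMATION

*Proof of Proposition 3.4.* Write $V=\sum_jU_jU_j^{\mathsf T}$ for the vectors in (2.1). Constants may depend on $\varepsilon$. All bounds are uniform in $\theta$, $h$ and the reporting rules.

*Step 1: local ellipsoids.* Put $s=(8C_0\kappa\sqrt n)^{-1}$ and choose a maximal $s$-separated set $\{\theta_\alpha\}$ in $\mathcal M$. A ball of radius $3s$ contains at most $J$ of these points, where $J$ depends only on $\mathcal M$. Normalizing radial bump functions gives a smooth partition of unity $\{\chi_\alpha\}$, with $\chi_\alpha$ supported in $B(\theta_\alpha,2s)$ and $\|\nabla\chi_\alpha\|\le C/s$.

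For each $\alpha$, apply Lemma A.2 with tolerance $\varepsilon/(2J)$ to

$$\nu_j=\tfrac12\,\mathbb P_{\theta_\alpha}(U_j\in\cdot\,,\ \mathcal D_j\in\mathcal E_{\theta_\alpha}).$$

Call the resulting matrix $\Gamma_\alpha$. Suppose $\operatorname{dist}(\vartheta,\theta_\alpha)\le4s$. By Lemma A.1, the block likelihood ratio of $\vartheta$ to $\theta_\alpha$ lies in $[1/2,2]$ on $\mathcal E_{\theta_\alpha}$. The law of $U_j$ under $\vartheta$ is thus at least $\nu_j$, and at most $4\nu_j$ plus a measure of mass at most $m^{-2}$. Hence, for a constant $K$,

$$\sum_j\mathbb E_\vartheta\min(1,\|U_j\|_{\Gamma_\alpha}^2)\le K,\qquad \mathbb P_\vartheta(\Gamma_\alpha\not\preceq V)\le\frac{\varepsilon}{2J}. \tag{B.1}$$

*Step 2: the location map.* Let $E_\alpha=\{u:\|u\|_{\Gamma_\alpha}\le1\}$. When $m>K$, (B.1) shows that $E_\alpha$ contains a point $u_\alpha$ with first coordinate one. Define $\psi_\alpha(u)=u$ on $E_\alpha$ and $\psi_\alpha(u)=u_\alpha$ elsewhere. Then

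$$\|\psi_\alpha(u)\|_{\Gamma_\alpha}^2\le\min(1,\|u\|_{\Gamma_\alpha}^2). \tag{B.2}$$

Set

$$\mu_\alpha(\vartheta)=\sum_j\mathbb E_\vartheta\psi_\alpha(U_j),\qquad \mu=\sum_\alpha\chi_\alpha\mu_\alpha.$$

Expectations of bounded functions are smooth in an exponential family. Thus $\mu$ is smooth, and its first coordinate is $m$.

*Step 3: comparison with one truncated mean.* Fix $\theta$. Let $\mathcal A$ index the net points within $3s$ of $\theta$, choose $\alpha\in\mathcal A$, and put $\Gamma=\sum_{\beta\in\mathcal A}\Gamma_\beta$. On $B(\theta,s)$, (B.1) holds for every index in $\mathcal A$, and

$$\mu-\mu_\alpha=\sum_{\beta\in\mathcal A}\chi_\beta(\mu_\beta-\mu_\alpha).$$

The difference $\psi_\beta-\psi_\alpha$ has $\Gamma$-norm at most two and vanishes on $E_\alpha\cap E_\beta$. By (B.1), the expected number of vectors $U_j$ outside this intersection is at most $2K$. Hence $\|\mu_\beta-\mu_\alpha\|_\Gamma\le4K$ on $B(\theta,s)$.

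The derivative of $\mu_\beta-\mu_\alpha$ at $\vartheta$ in a unit direction $v$ is

$$\sqrt n\sum_j\mathbb E_\vartheta\big[(\psi_\beta-\psi_\alpha)(U_j)\,\langle S_\vartheta(\mathcal D_j),v\rangle\big].$$

Split each expectation according to $\mathcal E_\vartheta$. Lemma A.1, with Cauchy–Schwarz on the complement, bounds the $\Gamma$-norm by $\sqrt n(4KC_0\kappa+2C_0^{1/2})$. Together with $\|\nabla\chi_\beta\|\le C\kappa\sqrt n$, this gives

$$\|D(\mu-\mu_\alpha)v\|_\Gamma\le C\kappa\sqrt n\qquad\text{on }B(\theta,s). \tag{B.3}$$

Since $\kappa t\to0$, this ball contains $\theta_h$ for $\|h\|\le t$. Put $a_0=\mu_\alpha(\theta_h)-\mu_\alpha(\theta)$. For the first choice of $a$, (B.3) gives $\|a-a_0\|_\Gamma\le C\kappa t$.

For the second choice we also need

$$a_0-n^{-1/2}D\mu_\alpha(\theta)h=\sum_j\mathbb E_\theta\big[\psi_\alpha(U_j)\,(L_h-1-\langle S_\theta,h\rangle)(\mathcal D_j)\big].$$

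By Cauchy–Schwarz, (B.1), (B.2) and Lemma A.1(c), its $\Gamma$-norm is at most $(mKC_0)^{1/2}t^2$. Under the respective hypotheses, both choices therefore satisfy

$$\|a-a_0\|_\Gamma=o(\sigma). \tag{B.4}$$

*Step 4: coupling the blocks.* Independently for each worker, maximally couple a block under $\theta$ with a block under $\theta_h$, and use the same private randomness for both. Primes denote quantities under $\theta_h$. Let $B_j$ indicate that the two blocks differ.

Given the first block, the probability that they differ is $(1-L_h)_+$. Given the second, it is $(1-1/L_h)_+$. Each is at most $C_0\kappa t$ when the conditioning block lies in $\mathcal E_\theta$. Define

$$R=\sum_jB_j\big\{\min(1,\|U_j\|_{\Gamma_\alpha}^2)+\min(1,\|U_j'\|_{\Gamma_\alpha}^2)\big\}.$$

By (B.1) and Lemma A.1(a),

$$\mathbb ER\le2(C_0\kappa tK+m^{-1})=o(\sigma^2). \tag{B.5}$$

The sum $\Delta=\sum_j\{\psi_\alpha(U_j')-\psi_\alpha(U_j)\}$ has independent terms and mean $a_0$. Its $j$th term vanishes unless $B_j=1$. By (B.2),

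$$\mathbb E\|\Delta-a_0\|_{\Gamma_\alpha}^2\le2\,\mathbb ER. \tag{B.6}$$

On $\{R<1\}$, both vectors of every worker with $B_j=1$ lie in $E_\alpha$. Consequently,

$$\Delta=\sum_j(U_j'-U_j),\qquad -R\,\Gamma_\alpha\preceq V'-V\preceq R\,\Gamma_\alpha. \tag{B.7}$$

*Step 5: comparison of the sums.* By (B.1), $\Gamma\preceq JV$ with probability at least $1-\varepsilon/2$. Combine this with (B.4)–(B.7) and Markov's inequality. There is a deterministic $\delta\to0$ such that, with probability at least $1-\varepsilon/2-o(1)$,

$$\Big\|\sum_jU_j'-\sum_jU_j-a\Big\|_V\le\delta\sigma,\qquad (1-\delta)V\preceq V'\preceq(1+\delta)V.$$

Given all reports, $W+a$ has law $N(\sum_jU_j+a,\sigma^2V)$ and $W'$ has law $N(\sum_jU_j',\sigma^2V')$. On the preceding event, these laws have the same affine support. An affine change of variables turns them into $N(0,\mathrm I)$ and $N(b,\mathrm I+H)$ in dimension at most $q+1$, with $\|b\|\le\delta$ and $\|H\|_{\rm op}\le\delta$. Their total variation distance tends to zero. Averaging over the reports proves (3.2). □

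## C PROOFS OF THE LOWER BOUNDS

In both proofs, fix $\varepsilon\in(0,1)$ and let $\mu_1,\dots,\mu_c$ be the maps of Proposition 3.4, one for each symbol. We drop their constant first coordinate.

By Lemma A.1(c), the laws of $\mathcal D_0$ under $\theta_h$ and $\theta$ differ by $O(t)=o(1)$ in total variation when $\|h\|\le t$. Once a base point $\theta$ has been chosen, we may therefore draw $\mathcal D_0$ from $P_\theta$ at a cost of $o(1)$. Given $I$, the sum $W$ is independent of $\mathcal D_0$ and the coordinator's randomness.

### C.1 Proof of the necessity theorem

*Proof of Theorem 3.2.* Take $t=m^{-1/4-\gamma/2}$ and $u=m^{-1/4-\gamma}$. Both rate conditions in Proposition 3.4 follow from (2.2).

The set on which $D\mu_i$ is injective is open and immerses in $\mathbb R^q$. Since $c<c_\star(q)$, these $c$ sets miss some point $\theta$. Choose unit vectors $v_i\in\ker D\mu_i(\theta)$.

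Draw $h$ uniformly from the ball of radius $t$ in $T_\theta\mathcal M$, and let the target be $\theta_h$. Condition on the coordinator's sample and randomness, and suppose $I=i$. Write $h=h_\perp+xv_i$ with $h_\perp\perp v_i$. The linear shifts in (3.2) agree at $h$ and $h_\perp$. At a cost of $2\varepsilon$, we may therefore generate $W$ under $\theta_{h_\perp}$.

The estimate is now independent of $x$ given $h_\perp$. The exponential map is 2-bi-Lipschitz on small balls. For each value of the estimate, the values of $x$ with $\operatorname{dist}(\widetilde\theta,\theta_h)\le u/\sqrt n$ thus lie in an interval of length $4u$. Integrating over $h_\perp$ bounds their probability by $Cu/t\to0$.

The success probability averaged over $h$ is at most $2\varepsilon+o(1)$, and so is its infimum over targets. Since $\varepsilon$ is arbitrary, (3.1) follows. □

In Corollary 3.3, (c) implies (b) by Theorem 3.1. Statement (b) implies (a) because $\widehat\theta_N$ is uniformly root-$N$ consistent (Appendix D). Theorem 3.2 with $\gamma=1/8$ shows that (a) implies (c).

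### C.2 Simultaneous coincidences

Cohomology has coefficients in $\mathbb Z/2$. We use the standard cup-product principle: if open sets $O_1,\dots,O_c$ cover $\mathcal M$ and a class $z_i$ restricts to zero on $O_i$, then $z_1\cdots z_c=0$. Indeed, $z_i$ lifts to $H^*(\mathcal M,O_i)$, so the product lifts to $H^*(\mathcal M,\mathcal M)=0$. The next lemma combines it with the classical obstruction to odd maps on a sphere bundle; compare Haefliger and Hirsch (1962).

**Lemma C.1.** *Suppose $c=1$ and $q=d$, or (3.3) holds. For any continuous $\mu_1,\dots,\mu_c:\mathcal M\to\mathbb R^q$ and $s>0$, there are $\theta\in\mathcal M$ and unit vectors $v_1,\dots,v_c\in T_\theta\mathcal M$ such that*

$$\mu_i\{\exp_\theta(sv_i)\}=\mu_i\{\exp_\theta(-sv_i)\},\qquad i=1,\dots,c.$$

*Proof.* Hopf (1944) proved that every continuous map from a closed Riemannian $d$-manifold to $\mathbb R^d$ takes equal values at the ends of some geodesic of any prescribed positive length. Taking the midpoint settles the first case.

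Under (3.3), put

$$f_i(\theta,v)=\mu_i\{\exp_\theta(sv)\}-\mu_i\{\exp_\theta(-sv)\}.$$

Let $O_i$ be the open set of points $\theta$ at which $f_i(\theta,v)\ne0$ for every unit $v$. Let $\tau$ be the tautological line bundle on the projectivized tangent bundle of $O_i$, and set $x=w_1(\tau)$. Since $f_i$ is odd in $v$, the formula $[v]\mapsto v\otimes f_i(\theta,v)$ defines a nowhere-zero section of $\tau^{\oplus q}$. Hence $x^q=0$.

By the projective bundle theorem, $1,x,\dots,x^{d-1}$ is a basis over $H^*(O_i)$, and $\sum_{l=0}^dw_l(TO_i)x^{d-l}=0$. Let $b_j$ be the coefficient of $x^{d-1}$ in $x^{d-1+j}$. Then $b_0=1$, and $b_j=0$ for $-d<j<0$. Multiplying the relation by $x^{j-1}$ gives $\sum_lw_l(TO_i)b_{j-l}=0$ for $j\ge1$. Therefore $b_j=\bar w_j|_{O_i}$.

It follows that $\bar w_j$ vanishes on $O_i$ whenever $j>q-d$. By (3.3) and the cup-product principle, the $O_i$ do not cover $\mathcal M$. Any point outside their union has the required property. □

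### C.3 Proof of the loss of the pooling gain

*Proof of Theorem 3.5.* Take $t=m^{-\gamma}$, which satisfies the first rate condition in Proposition 3.4. Apply Lemma C.1 with $s=t/\sqrt n$ to obtain $\theta$ and $v_1,\dots,v_c$. When $\mathcal D_0$ is drawn from $P_\theta$, some symbol $i$ has probability at least $1/c$.

Put $\theta_\pm=\exp_\theta(\pm sv_i)$. For large $m$ these targets are at distance $2s$. Their shifts in (3.2) agree, so the corresponding laws of $W$, given $I=i$, differ by at most $2\varepsilon$.

The events $\{\operatorname{dist}(\widetilde\theta,\theta_+)<s\}$ and $\{\operatorname{dist}(\widetilde\theta,\theta_-)<s\}$ are disjoint. Given $I=i$, the two error probabilities therefore add to at least $1-2\varepsilon$. One of the targets has unconditional error probability at least $(1-2\varepsilon)/(2c)-o(1)$. Letting $\varepsilon\downarrow0$ proves (3.4). □

## D PROOF OF THE ATTAINABILITY THEOREM

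The argument is the usual expansion for averaged local estimates (compare Zhang et al., 2013b), followed by a local inversion of the immersion.

*Proof of Theorem 3.1.* It suffices to argue along an arbitrary sequence of laws in $\mathcal P$. Use normal coordinates at $\theta_\star$. Let $g_j$, $H_j$ and $\bar G_j$ be the block averages of the score at $\theta_\star$, the Hessian there, and the envelope. Put $C_1=1+\sup_{\mathcal P}\mathbb EG$. Choose the radius in Section 2.3 so that $r<r_0$ and $C_1r^\rho\le\lambda/2$.

*Step 1: local fits.* Fix a finite net of $\mathcal M$ with mesh $\lambda r^2/(8C_1)$. By Chebyshev's inequality, the following hold for block $j$ outside an event of probability $C/n$:

- $\bar G_j\le C_1$ and $\|H_j-A_\star\|_{\rm op}\le\lambda/2$;
- at each net point, the empirical excess loss over $\theta_\star$ is within $\lambda r^2/4$ of its mean.

The Lipschitz bound extends the last statement to all of $\mathcal M$, with error $\lambda r^2/2$. Assumption 2.1(i) then gives $\operatorname{dist}(\widehat\theta_j,\theta_\star)<r$. Since $m=o(n)$, these statements hold for all $j=0,\dots,m$ with probability tending to one.

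On this event the empirical Hessian is at least $\lambda\mathrm I_d$ on the ball of radius $r$. The first-order condition for the coordinate $\widehat v_j$ of $\widehat\theta_j$ gives $\|\widehat v_j\|\le\|g_j\|/\lambda$ and

$$\|\widehat v_j+A_\star^{-1}g_j\|+\|\widehat v_j\|^2\le C\{\|H_j-A_\star\|_{\rm op}\|g_j\|+\|g_j\|^{1+\rho}\}. \tag{D.1}$$

The right side has expectation $O(n^{-(1+\rho)/2})=o(N^{-1/2})$. The same argument for the pooled sample gives

$$\widehat v_N=-A_\star^{-1}g_N+o_p(N^{-1/2}),\qquad g_N=\frac1m\sum_{j=1}^mg_j=O_p(N^{-1/2}). \tag{D.2}$$

*Step 2: aggregation.* The total weight is $m\{1+o_p(1)\}$. The weights are independent of the data and have bounded first absolute moments. Also, $m^{-1}\sum_j\sigma\xi_jg_j=O_p(\sigma N^{-1/2})$. Write $\iota$ for $\iota_I$ in normal coordinates. Taylor expansion and (D.1) yield

$$\bar Y=\iota(0)-D\iota(0)A_\star^{-1}g_N+o_p(N^{-1/2}).$$

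*Step 3: inversion.* The target is feasible in (2.4), so $\|\iota_I(\widetilde\theta)-\iota_I(\theta_\star)\|\le2\|\bar Y-\iota_I(\theta_\star)\|$. The bi-Lipschitz bound shows that the coordinate $\widetilde v$ of $\widetilde\theta$ is $O_p(N^{-1/2})$. Thus $\widetilde\theta$ is interior to the search ball with probability tending to one, and

$$D\iota(\widetilde v)^{\mathsf T}\{\iota(\widetilde v)-\bar Y\}=0.$$

The smallest singular value of $D\iota(0)$ is bounded below. Expanding this equation gives $\widetilde v=-A_\star^{-1}g_N+o_p(N^{-1/2})$. Together with (D.2), this proves root-$N$ equivalence.

*Step 4: coverage.* Identify the tangent spaces at $\theta_\star$ and $\widetilde\theta$ by parallel transport. Then $\exp_{\widetilde\theta}^{-1}\theta_\star=-\widetilde v$. Moving the evaluation point from $\widetilde\theta$ to $\theta_\star$ changes $\widehat A$ and $\widehat Q$ by at most $C\|\widetilde v\|^\rho$ times the average of $G+G^2$ over $\mathcal D_0$. The weak law for uniformly integrable variables therefore gives

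$$\widehat\Sigma-A_\star^{-1}Q_\star A_\star^{-1}\xrightarrow{p}0.$$

The eigenvalues of $A_\star$ and $Q_\star$ stay in a compact subset of $(0,\infty)$. Uniform integrability also gives the Lindeberg condition for $\sqrt N\,Q_\star^{-1/2}g_N$. Hence $N\widetilde v^{\mathsf T}\widehat\Sigma^{-1}\widetilde v\Rightarrow\chi_d^2$. The ellipsoid in (2.5) has radius $O_p(N^{-1/2})$, so the exponential map is injective on it with probability tending to one. The coverage and diameter statements follow. □

## E COVERING NUMBERS OF THE EXAMPLES

We use the immersion theorem of Hirsch (1959, 1961) in the following form. Suppose the tangent bundle of a smooth $d$-manifold $O$ is isomorphic to a subbundle of $O\times\mathbb R^q$. If $q>d$, or if $O$ has no compact component, then $O$ immerses in $\mathbb R^q$. Standard facts about bundles and their classes can be found in Milnor and Stasheff (1974).

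An immersion in $\mathbb R^q$ has a normal bundle of rank $q-d$, so $\bar w_j$ vanishes on its domain for $j>q-d$. By the cup-product principle, (3.3) implies $c<c_\star(q)$.

*Proof of Proposition 4.1.*

*Step 1: the general bound.* Triangulate $\mathcal M$ and take the barycentric subdivision. Label each new vertex by the dimension of its original simplex. Divide the $d+1$ labels into $\lceil(d+1)/j\rceil$ groups of size at most $j$. Let $O_i$ be the set of points with positive total barycentric weight on vertices from group $i$. These open sets cover $\mathcal M$, and each deformation retracts onto a complex of dimension at most $j-1$. If there are at least two groups, each $O_i$ is a proper open subset of a connected manifold and so has no compact component.

Take $j=q-d+1$. A rank-$d$ bundle over a complex of dimension at most $q-d$ embeds in the trivial bundle of rank $q$, because the Stiefel manifold of $d$-frames in $\mathbb R^q$ is $(q-d-1)$-connected. Hirsch's theorem gives (4.1).

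*Step 2: spheres and rotation groups.* No closed $d$-manifold immerses in $\mathbb R^d$, since the image would be open and compact. Thus $c_\star(d)\ge2$. A sphere has a two-chart atlas and embeds in $\mathbb R^{d+1}$. A rotation group is parallelizable. By Hirsch's theorem it immerses in $\mathbb R^{d+1}$, and the complement of any point immerses in $\mathbb R^d$. The only case below the threshold in these rows is $c=1$, $q=d$.

*Step 3: principal directions with $d$ a power of two.* Here $\mathcal M=\mathbb{RP}^d$, with cohomology ring $(\mathbb Z/2)[a]/(a^D)$ and $w(T\mathcal M)=(1+a)^D$. Since $(1+a)^{2d}=1$,

$$\sum_j\bar w_j=(1+a)^{d-1}=1+a+\dots+a^{d-1}.$$

For $j=q-d+1\le d-1$, the class $\bar w_j^{\,c}=a^{cj}$ is nonzero whenever $cj<D$. Thus (3.3) holds for every $c$ below the bound (4.1). For $q\ge2d-1$, use the theorem of Whitney (1944) that every smooth $d$-manifold with $d\ge2$ immerses in $\mathbb R^{2d-1}$.

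*Step 4: principal directions with $q=d$.* Put $j=2^\nu$. Then $w(T\mathcal M)^{-1}=(1+a^j)^{-D'}$, so $\bar w_j=a^j$ because $D'$ is odd. This verifies (3.3) for $c<D'$.

For the upper bound, divide the coordinates into $D'$ blocks of size $j$. The directions that do not vanish on a given block form a proper open set that deformation retracts onto $\mathbb{RP}^{j-1}$. Let $\tau$ be the tautological line bundle. For $j=1,2,4,8$, multiplication in the real division algebra of dimension $j$ trivializes $\tau^{\oplus j}$ over $\mathbb{RP}^{j-1}$. Since $T\mathcal M\oplus\mathbb R\cong\tau^{\oplus D}$, the restriction of $T\mathcal M$ is stably trivial. Its rank exceeds $j-1$, so it is trivial. Hirsch's theorem gives $c_\star(d)\le D'$.

*Step 5: principal planes in $\mathbb R^6$.* Here $d=8$. Let $\tau$ be the tautological plane bundle, with $a=w_1(\tau)$ and $b=w_2(\tau)$. We have $T\mathcal M\oplus(\tau\otimes\tau)\cong\tau^{\oplus6}$ and $w(\tau\otimes\tau)=1+a^2$. Therefore

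$$\sum_j\bar w_j=(1+a^2)(1+a^2+b^2)^{-3}=1+(a^4+b^2)+\text{terms of degree at least six}.$$

Pieri's formula shows that $b^4$ is the nonzero top class. It also shows that $a^8$ is $14$ times that class, hence zero. Thus $\bar w_4^{\,2}=a^8+b^4\ne0$, and (3.3) holds for $c\le2$ and $q\le11$.

The same expansion gives $w_1(T\mathcal M)=w_2(T\mathcal M)=0$. Step 1 with $j=3$ covers $\mathcal M$ by three proper open sets that deformation retract onto complexes of dimension at most two. Over such a complex, a bundle of rank at least three with $w_1=w_2=0$ is trivial. Each set therefore immerses in $\mathbb R^8$, and $c_\star(q)=3$ for $8\le q\le11$. □
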